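\documentclass[12pt]{article}
\usepackage{fullpage,amssymb,amsmath}
\usepackage[round,authoryear]{natbib}
\newtheorem{lemma}{{\sc Lemma}}[section]
\newtheorem{cor}{{\sc Corollary}}[section]
\newtheorem{theorem}{{\sc Theorem}}[section]
\newtheorem{defn}{{\sc Definition}}[section]
\newenvironment{proof}{\noindent{\sl Proof\/}:\enspace}{\hfill$\blacksquare$\vspace{12pt}}
\newcommand{\step}[1]{\par\medskip\noindent{\bf Step #1:}}
\newcommand{\Rev}{\mathrm{Rev}}
\newcommand{\lo}{\underline{\theta}}
\newcommand{\hi}{\overline{\theta}}

\begin{document}

\title{\bf Revenue from Bounded Range Mechanisms\\ with Correlated Buyers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent \citet{GosB} shows that mechanisms with finite range approximate the revenue from one buyer with single-crossing preferences. We show that with two correlated buyers no such approximation is uniform in the prior, and we compute the loss. For linear preferences with values in $[1,H]$, the fraction of optimal revenue guaranteed by strategy-proof and individually rational mechanisms with at most $N$ outcomes tends to $(3H-1)/(4H-2)$ as $N\to\infty$. On every closed interval of a quasilinear rich single-crossing domain the limit is at least $3/4$, so $3/4$ is the exact worst case over these domains. In the linear model, the loss under one fixed prior can eventually exceed any given null sequence, and the worst loss over priors with mutual information at most $I$ is of order $I/\log N$. The guarantee of $3/4$ fails with three buyers, and on non-quasilinear domains that may depend on $N$.
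\end{abstract}

Key words: optimal mechanism, strategy-proof, bounded range, correlation, lower bound

\section{Introduction}

A seller owns one indivisible object. A mechanism gives each buyer a probability $q$ of obtaining it and charges her a payment $t$. For one buyer whose preference lies in a closed interval of a rich single-crossing domain, \citet{GosB} approximates the revenue of every strategy-proof and individually rational mechanism by mechanisms with finite range. The step functions used there approximate bounded payments uniformly, so the number of bundles needed for a given accuracy does not depend on the prior. This matters for the optimization program of \citet{GosA}, which works with finite ranges and is also proposed for several buyers. We ask how much revenue a seller of one object to several buyers can guarantee if the size of the range is fixed before the prior is known.

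A second buyer already changes the answer. Take linear preferences with values in $[1,H]$. However large $N$ is, there is a prior with a positive density under which $N$ outcomes earn barely more than the fraction
\[
\rho=\frac{3H-1}{4H-2}
\]
of the optimal revenue (Theorem \ref{thm:lower}). This fraction is also attainable in the limit. Its infimum $3/4$ is attainable in the limit on every quasilinear rich single-crossing domain (Theorem \ref{thm:upper}). In the linear model, bounding the mutual information of the two types restores a uniform approximation, but only at the rate $1/\log N$ (Theorem \ref{thm:info}). With three buyers the worst-case guarantee is at most $(1+1/e)/2<0.69$. On non-quasilinear domains chosen after $N$ it is at most $1/2$ (Theorems \ref{thm:three} and \ref{thm:nonql}).

The closest earlier results for several buyers are positive. \citet{BNS} show that, for independent regular values, allowing only $k$ bids costs $O(1/k^2)$. \citet{PP} discretize the optimal auction for two correlated buyers when the density is Lipschitz. A dominant-strategy auction with $k$ bids for each of two buyers has at most $k^2$ outcomes, so our lower bound shows that some assumption on the prior is indispensable in such results. For one buyer with a multidimensional type, \citet{HN} (two goods) and \citet{CM} (private budgets) show that bounded menus can fail. In both models bounded menus suffice once the type is bounded above and away from zero, whereas our failure occurs on every interval $[1,H]$. \citet{RS} obtain a constant loss under correlation for a different restriction, namely ascending auctions. We know of no earlier constant lower bound for bounded range in the sale of one object with bounded one-dimensional values.

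Two facts drive the proofs. $(1)$ With a bounded range, a buyer's bundle responds to her own report at only boundedly many types, so the seller cannot resolve many near ties. $(2)$ With two quasilinear buyers, near ties are the only obstacle, and resolving them by welfare maximization with random weights costs at most a quarter of the revenue. Section \ref{sec:pre} sets up the model, Section \ref{sec:res} contains the results and their proofs, and Section \ref{sec:con} lists what remains open.

\section{Preliminaries}\label{sec:pre}

A bundle is a pair $(t,q)\in\mathbb Z=[0,\infty[\times[0,1]$. Bundles $(t,q)$ and $(t',q')$ are {\bf diagonal} if $t<t'$ and $q<q'$. A {\bf CM preference} on $\mathbb Z$ is complete, transitive, continuous, strictly decreasing in $t$ and strictly increasing in $q$.

\begin{defn}[Rich single-crossing domain]\rm
A set of CM preferences is a {\bf rich single-crossing domain} if, for each diagonal pair of bundles, exactly one of its members is indifferent between them.
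\end{defn}

\noindent Distinct indifferent bundles are diagonal, so this is equivalent to the definition in \citet{GosB}. Such a domain is linearly ordered: if a preference is indifferent between two diagonal bundles, every higher preference strictly prefers the larger one \citep{GosA}. The buyers' types lie in a nondegenerate closed interval $\Theta$ of the domain, with the order topology.

The domain is {\bf quasilinear} if its members have utilities $v(\theta,q)-t$ with $v(\theta,0)=0$. We then index types by $\theta=v(\theta,1)\in\,]0,\infty[$, write $\Theta=[\lo,\hi]$, and put $H=\hi/\lo$. By single crossing, the increments of $v(\theta,\cdot)$ over $[0,q]$, $[q,q']$ and $[q',1]$ increase with $\theta$. They add up to $\theta$. Hence, for $q\le q'$ and $\theta\le\theta'$,
\begin{equation}\label{eq:id}
0\le [v(\theta',q')-v(\theta',q)]-[v(\theta,q')-v(\theta,q)]\le\theta'-\theta .
\end{equation}
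The {\bf linear} domain has $v(\theta,q)=\theta q$. There we rescale money so that $\Theta=[1,H]$.

\begin{defn}[Mechanism]\rm
A {\bf mechanism} $F$ is a Borel map from type profiles $\theta$ to lists of bundles $(t_i(\theta),q_i(\theta))_i$ with $\sum_iq_i(\theta)\le1$. We always require it to be {\bf strategy-proof} and {\bf individually rational}: whatever the others report, each buyer weakly prefers her truthful bundle to the bundle from any other report, and to $(0,0)$. Its range is $Rn(F)$ and its revenue is $r_F=\sum_it_i$.
\end{defn}

\noindent A lottery thus counts as a single outcome. Call a type {\bf critical} for buyer $i$ under $G$ if it is indifferent between two distinct bundles that $i$ receives somewhere in $Rn(G)$.

\begin{lemma}\rm\label{lem:crit}
Let $G$ be a mechanism on a quasilinear domain. Then $q_i$ is nondecreasing in $\theta_i$. If $|Rn(G)|\le N$, each buyer has at most $N^2/2$ critical types. For fixed reports of the others, her bundle is then constant on every interval that contains none of them.
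\end{lemma}

\begin{proof}
Adding two incentive constraints gives monotonicity. Each pair of bundles yields at most one critical type. On an interval without critical types, the ranking of the buyer's finitely many bundles is strict, and by continuity it is constant. So her best available bundle is constant.
\end{proof}

\section{The Results}\label{sec:res}

There are two buyers, except in Theorem \ref{thm:three}. A prior $\mu$ is a Borel probability measure on profiles, and $E_\mu[F]=\int r_F\,d\mu$. Let $\Rev(\mu)$ be the supremum of $E_\mu[F]$ over all mechanisms, and $\Rev_N(\mu)$ the supremum over those with $|Rn(F)|\le N$. Put
\[
\lambda=\frac{H-1}{2H},\qquad\text{so that}\qquad \rho=\frac{1+\lambda}{1+2\lambda}.
\]

\subsection{The lower bound}

\begin{theorem}\rm\label{thm:lower}
Consider the linear domain with $\Theta=[1,H]$.
\begin{itemize}
\item[(i)] For all $N$ and $\epsilon>0$ there is a symmetric prior $\mu$, with a density bounded above and away from zero, such that $\Rev_N(\mu)\le(\rho+\epsilon)\Rev(\mu)$.
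\item[(ii)] For every sequence $\epsilon_N\to0$ there is a symmetric prior $\mu$, with a positive density, such that $\Rev(\mu)-\Rev_N(\mu)\ge\epsilon_N$ for all large $N$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\upsilon$ be the uniform prior and let $0<\delta\le(H-1)/2$.

\step{1} A {\bf block} is an interval $J=[a,b[\,\subseteq[1,1+\delta[$. Let $J^-$ and $J^+$ be its lower and upper half-open halves, and let $J^*=[H-(b-1),H]$. Define a prior $\nu_J$ as follows. Draw $x_i\in J^-$, $y_i\in J^+$ and $z_i\in J^*$, $i=1,2$, uniformly and independently. The profile is
\[
(y_1,x_2)\ \text{or}\ (x_1,y_2)\ \text{with probability $\lambda$ each},\qquad
(y_1,z_2)\ \text{or}\ (z_1,y_2)\ \text{with probability $\tfrac1{2H}$ each}.
\]
Given countably many disjoint blocks, define $F^*$ by take-it-or-leave-it offers, as in the lookahead auction of \citet{Ronen}. If $\theta_{-i}\in J^-$, buyer $i$ is offered the object at the midpoint of $J$. If $\theta_{-i}\in J^+$, she is offered it at $\min J^*$. Otherwise she gets no offer. She accepts when indifferent. Every price exceeds the rival's type, so at most one buyer accepts, and $F^*$ is a mechanism. For each block,
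\begin{equation}\label{eq:good}
E_{\nu_J}[F^*]\ge2\lambda+\frac{H-\delta}{H}\ge1+2\lambda-\delta .
\end{equation}

\step{2} Let $G=(t_i,q_i)_i$ be any mechanism, and write $A=(y_1,x_2)$ and $A'=(y_1,z_2)$. Individual rationality gives $r_G(A)\le q_1(A)+q_2(A)+\delta$ and $t_1(A')\le1-q_2(A')+\delta$. Type $z_2$ can report $x_2$, and $q_2(A')\ge q_2(A)$, so
\[
t_2(A')\le q_2(A)+\delta+H\,[q_2(A')-q_2(A)] .
\]
Thus $r_G(A')\le H-(H-1)q_2(A)+2\delta$, and
\[
(H-1)\,r_G(A)+r_G(A')\le H+(H-1)\,q_1(A)+2H\delta .
\]
Add the same inequality with the buyers exchanged, divide by $2H$ and take means:
\[
E_{\nu_J}[G]\le1+\lambda\,\mathbb E\,[q_1(y_1,x_2)+q_2(x_1,y_2)]+2\delta .
\]
The bracket is at most $2$. If $G$ has finite range and $J$ contains no critical type of either buyer, call $J$ {\bf clean}. In that case Lemma \ref{lem:crit} shows that the bracket equals $q_1(x_1,x_2)+q_2(x_1,x_2)\le1$. Therefore
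\begin{equation}\label{eq:bad}
E_{\nu_J}[G]\le1+2\lambda+2\delta\ \text{ always},\qquad E_{\nu_J}[G]\le1+\lambda+2\delta\ \text{ if $J$ is clean}.
\end{equation}
If $|Rn(G)|\le N$, all but at most $N^2$ of the disjoint blocks are clean.

\step{3} Split $[1,1+\delta[$ into $M$ blocks and let $\mu=\frac{1-\delta}{M}\sum_J\nu_J+\delta\upsilon$. Revenue never exceeds $H$. By (\ref{eq:good}) and (\ref{eq:bad}),
\[
\Rev(\mu)\ge(1-\delta)(1+2\lambda-\delta),\qquad \Rev_N(\mu)\le1+\lambda+\lambda N^2/M+(2+H)\delta .
\]
Taking $\delta$ small and $M$ large proves (i).

\step{4} We next show that the loss persists when the blocks carry only part of the mass. Let $c=1+\delta$ and $S=\{\theta\mid\min_i\theta_i<c\}$. Given $G$, define $G'$ to be $F^*$ on $S$. Off $S$, let $G'$ agree with $G$, except that buyer $i$ also pays the utility which type $c$ obtains under $G$ against $\theta_{-i}$.

If $\theta_{-i}<c$, buyer $i$ faces $F^*$. If $\theta_{-i}\ge c$, her types below $c$ get $(0,0)$, and no other available bundle gives them positive utility. Her types from $c$ on rank their reports in $[c,H]$ as before, and they retain nonnegative utility. So $G'$ is a mechanism, and $r_{G'}\ge r_G$ off $S$.

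Suppose $\mu=\sum_J\eta_J\nu_J+\mu'$, where the blocks are disjoint and $\mu'$ is a nonnegative measure. Let $\eta^{(N)}$ be the total weight left after deleting the $N^2$ heaviest blocks. Each $\nu_J$ is carried by $S$. Comparing $G'$ with $G$ by (\ref{eq:good}) and (\ref{eq:bad}) gives
\begin{equation}\label{eq:local}
\Rev(\mu)-\Rev_N(\mu)\ge\lambda\eta^{(N)}-3\delta\sum_J\eta_J-H\mu'(S).
\end{equation}

\step{5} Let $\delta_n=2^{-n-1}(H-1)$ and $J_n=[1+\delta_n,1+\delta_{n-1}[$. For a nonincreasing probability vector $(p_n)_{n\ge1}$, let $\mu=\frac12\upsilon+\frac12\sum_np_n\nu_{J_n}$. Apply (\ref{eq:local}) with $\delta=\delta_N$ to the blocks $J_n$ with $n>N$. The earlier blocks put no mass on $S$, and $\upsilon(S)\le2^{-N}$. Hence
\[
\Rev(\mu)-\Rev_N(\mu)\ge\frac\lambda2\sum_{n>N+N^2}p_n-C2^{-N},
\]
where $C$ depends only on $H$. Choose $N_1<N_2<\cdots$ so that $\epsilon_N+C2^{-N}\le\lambda2^{-k-2}$ for $N\ge N_k$. Let $p$ be the mixture, with weights $2^{-k}$, $k\ge1$, of the uniform distributions on $\{1,\dots,4N_{k+1}^2\}$. For $N_k\le N<N_{k+1}$ the sum above is at least $2^{-k-1}$. This proves (ii).
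\end{proof}

\subsection{The matching guarantee}

A finite set $\Gamma\subset\Theta$ containing both endpoints divides $\Theta$ into {\bf pieces}: the points of $\Gamma$ and the open intervals between them. A {\bf cell} is a product of two pieces. The next lemma confines the competition between the buyers to a thin set. The monotone function $x$ in its proof is a multi-unit form of the two-buyer geometry of \citet{PP}.

\begin{lemma}\rm\label{lem:cells}
Let $k_1,k_2:\Theta^2\to\{0,\dots,K\}$ satisfy $k_1+k_2\le K$, with $k_i$ nondecreasing in $\theta_i$. Let $\Gamma_0\subset\Theta$ be finite and contain both endpoints. Then there are $\Gamma\supseteq\Gamma_0$ with $|\Gamma|\le(2K+1)|\Gamma_0|$, and functions $m_1,m_2:\Theta^2\to\{0,\dots,K\}$ constant on the cells of $\Gamma$, such that
\begin{itemize}
\item[(a)] $m_i$ is nondecreasing in $\theta_i$ and nonincreasing in $\theta_{-i}$;
\item[(b)] $\max\{k_1,m_1\}+\max\{k_2,m_2\}\le K$;
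\item[(c)] $m_1+m_2=K$ whenever $\theta_1\in\Gamma_0$ or $\theta_2\in\Gamma_0$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $x(\theta)=\max\{k_1(\theta_1,\theta_2')\mid\theta_2'\ge\theta_2\}$. It is nondecreasing in $\theta_1$ and nonincreasing in $\theta_2$. Also $k_1\le x\le K-k_2$, because $k_1(\theta_1,\theta_2')\le K-k_2(\theta_1,\theta_2')\le K-k_2(\theta)$. For $\gamma\in\Gamma_0$, each of $x(\gamma,\cdot)$ and $x(\cdot,\gamma)$ has at most $K$ discontinuities. Add all of them to $\Gamma_0$ to obtain $\Gamma$. On each cell let $m_1$ be the minimum of $x$, and let $m_2$ be the minimum of $K-x$. Monotonicity of $x$ gives (a), and (b) is immediate. If one side of a cell is a point of $\Gamma_0$, then $x$ is constant on that cell, which gives (c).
\end{proof}

\noindent The guarantee holds profile by profile, so the construction does not use the prior.

\begin{theorem}\rm\label{thm:upper}
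Let $F$ be a mechanism for two buyers on a closed interval of a quasilinear rich single-crossing domain, and let $n\ge1$ be an integer. There is a finitely supported distribution over mechanisms $G$ with $|Rn(G)|\le(16n^3)^{2n}$ such that, at every profile $\theta$,
\[
\mathbb E\,r_G(\theta)\ge\tfrac34\,r_F(\theta)-4\hi/n .
\]
On the linear domain the same holds with $\rho$ in place of $3/4$.
\end{theorem}

\begin{proof}
Write $F=(t_i,q_i)_i$.

\step{1} We divide the object into units. Let $0=g_0<\dots<g_K=1$ consist of the points $g$ at which $v(\hi,g)$ is a multiple of $\hi/n$, together with their reflections $1-g$. Then $K\le2n-1$ and $g_{K-j}=1-g_j$. Receiving $k$ units means receiving probability $g_k$, so feasibility means that at most $K$ units are sold. A buyer's $j$-th unit is worth $a_j(\theta_i)=v(\theta_i,g_j)-v(\theta_i,g_{j-1})$. By (\ref{eq:id}), $a_j$ is nondecreasing, $1$-Lipschitz and at most $\hi/n$.

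Let $k_i(\theta)=\max\{k\mid g_k\le q_i(\theta)\}$. Let $\Gamma_0$ consist of $n^2+1$ equally spaced points from $\lo$ to $\hi$, with spacing $\delta\le\hi/n^2$. Write $\lfloor\cdot\rfloor$ and $\lceil\cdot\rceil$ for rounding down and up to $\Gamma_0$. Take $\Gamma,m_1,m_2$ from Lemma \ref{lem:cells}.

\step{2} We define a mechanism $G^w$ for each $w\in[0,1]$. Put $w_1=w$ and $w_2=1-w$. At each profile let the integers $(c_1,c_2)$ maximize
\[
w_1v(\lfloor\theta_1\rfloor,g_{c_1})+w_2v(\lfloor\theta_2\rfloor,g_{c_2})\quad\text{subject to}\quad c_1+c_2=K,\quad c_i\ge m_i(\theta),
\]
taking the largest $c_1$ in case of ties. The increments of the objective in $c_1$, and both ends of the interval $[m_1,K-m_2]$, are nondecreasing in $\theta_1$ and $w$ and nonincreasing in $\theta_2$. The largest maximizer inherits these properties \citep{Topkis}. So $c_i$ is nondecreasing in $\theta_i$ and in $w_i$. It is also constant on cells.

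Call buyer $i$ {\bf favoured} if $w_i>3/4$. Under $G^w$ a favoured buyer gets $c_i$ units. Any other buyer gets $\min\{c_i,k_i(\lceil\theta_i\rceil,\theta_{-i})\}$ units. For her $j$-th unit a buyer pays $a_j(\tau)$, where $\tau$ is the infimum of her reports that obtain at least $j$ units against $\theta_{-i}$.

The number of units is nondecreasing in her report. She therefore values each unit she gets at no less than its price, and each further available unit at no more than its price. So $G^w$ is a mechanism. As a function of her own report, her number of units is constant on pieces, so $\tau\in\Gamma$. Hence $|Rn(G^w)|\le(2|\Gamma|+1)^K\le(16n^3)^{2n}$. Only finitely many distinct $G^w$ occur. We draw $w$ uniformly from $[0,1]$.

\step{3} From now on fix $\theta$, and write $k_i,m_i,c_i$ for the values at $\theta$. We bound $r_F(\theta)$. Fix $i$. For $j\le k_i$, let $\gamma_j$ be the least $\gamma\in\Gamma_0$ with $k_i(\gamma,\theta_{-i})\ge j$, and put $\sigma_j=\min\{\theta_i,\gamma_j\}$ and $p_{ij}=a_j(\sigma_j)$. Put $\sigma_{k_i+1}=\theta_i$. Let $U$ be buyer $i$'s truthful utility under $F$ against $\theta_{-i}$. Type $\sigma_j$ gets probability at least $g_j$, and type $\sigma_{j+1}\ge\sigma_j$ can imitate it. By (\ref{eq:id}),
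\[
U(\sigma_{j+1})-U(\sigma_j)\ge v(\sigma_{j+1},g_j)-v(\sigma_j,g_j).
\]
Summing and using $U\ge0$ gives $U(\theta_i)\ge v(\theta_i,g_{k_i})-\sum_{j\le k_i}p_{ij}$. Thus $t_i(\theta)\le\sum_{j\le k_i}p_{ij}+\hi/n$.

Call buyer $i$'s $j$-th unit {\bf safe} if $j\le m_i$, and {\bf contested} otherwise. Put
\[
A_i(k)=\sum_{m_i<j\le k}a_j(\lfloor\theta_i\rfloor),\qquad\alpha_i=A_i(k_i),\qquad B=\sum_i\sum_{j\le\min\{k_i,m_i\}}(p_{ij}-\delta)^+ .
\]
Since $p_{ij}\le a_j(\lfloor\theta_i\rfloor)+\delta$ and $(k_1+k_2)\delta\le2\hi/n$,
\begin{equation}\label{eq:F}
r_F(\theta)\le B+\alpha_1+\alpha_2+4\hi/n .
\end{equation}

\step{4} We bound the prices in $G^w$. A unit $j\le\min\{k_i,m_i\}$ is always sold to $i$. If she is not favoured, every report $\theta_i'$ that obtains it has $\lceil\theta_i'\rceil\ge\gamma_j\ge\sigma_j$, so its price is at least $(p_{ij}-\delta)^+$. Each buyer is favoured with probability $1/4$. Hence the safe units yield at least $\frac34B$ on average.

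By (c) and (a) of Lemma \ref{lem:cells}, the report $\lfloor\theta_i\rfloor$ obtains at most $m_i(\lfloor\theta_i\rfloor,\theta_{-i})\le m_i$ units. So a contested unit, when sold, costs at least $a_j(\lfloor\theta_i\rfloor)$. Let $z_i(w)=A_i(c_i)$. For her contested units buyer $i$ pays at least $z_i$ if she is favoured, and at least $\min\{z_i,\alpha_i\}$ otherwise. Their total mean revenue is thus at least
\begin{equation}\label{eq:cont}
\alpha_1+\alpha_2-(L_1-W_2)-(L_2-W_1),
\end{equation}
where $L_i=\mathbb E(\alpha_i-z_i)^+$ and $W_i=\mathbb E[(z_i-\alpha_i)^+\mathbf 1\{i\text{ is favoured}\}]$.

\step{5} We show that $L_1-W_2\le\alpha_1/4$. The step function $z_1$ is nondecreasing in $w$, and $z_2$ is nonincreasing. By (b) of Lemma \ref{lem:cells}, $\alpha=(\alpha_1,\alpha_2)$ is dominated by the value $(A_1,A_2)$ of some admissible split. So $z(w)$ maximizes $wz_1+(1-w)z_2$ among $\alpha$ and the values of all admissible splits.

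The weights $w\le1/4$ contribute at most $\alpha_1/4$ to $L_1$. If $z_1\ge\alpha_1$ for almost all $w>1/4$, we are done. Otherwise choose $1/4=s_0<s_1<\dots<s_\ell\le1$ so that $z$ has a constant value $z^{j-1}$ with $z_1^{j-1}<\alpha_1$ on each $]s_{j-1},s_j[$, and $z_1\ge\alpha_1$ beyond $s_\ell$. Put $z^\ell=\alpha$. By continuity $z^{j-1}$ is still a maximizer at $s_j$, so
\[
0\le s_j(z_1^j-z_1^{j-1})\le(1-s_j)(z_2^{j-1}-z_2^j),\qquad j=1,\dots,\ell .
\]
In particular $s_\ell<1$, since $z_1^\ell>z_1^{\ell-1}$. For $s<1$ the inequality $(2s-1)^2\ge0$ is equivalent to $s-\frac14\le\frac{s}{4(1-s)}$. Therefore
\[
\int_{1/4}^1(\alpha_1-z_1)^+dw=\sum_{j=1}^\ell\left(s_j-\tfrac14\right)(z_1^j-z_1^{j-1})\le\frac14\sum_{j=1}^\ell(z_2^{j-1}-z_2^j)=\frac{z_2^0-\alpha_2}{4}\le W_2 .
\]
The last inequality holds because, for $w<1/4$, buyer $2$ is favoured and $z_2\ge z_2^0$.

The same argument gives $L_2-W_1\le\alpha_2/4$. So the mean revenue is at least $\frac34(B+\alpha_1+\alpha_2)$, and (\ref{eq:F}) proves the first claim.

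\step{6} Let the domain be linear. Put $\kappa=1-1/H$ and $\pi_0=1/(2+2\kappa)$, so that $\rho=1-\kappa\pi_0$. Now draw $w$ uniformly from $[\frac{1-\kappa}4,\frac{3+\kappa}4]$, where its density is $4\pi_0$. Call $i$ favoured if $w_i>\frac{2+\kappa}4$, which has probability $\pi_0$. The bounds (\ref{eq:F}) and (\ref{eq:cont}) are unaffected. Even a favoured buyer pays at least $a_j(1)\ge(1-\kappa)p_{ij}$ for a unit $j\le\min\{k_i,m_i\}$. So the safe units yield at least $\rho B$ on average.

Let $y=\lfloor\theta_2\rfloor/\lfloor\theta_1\rfloor\ge1-\kappa$. The objective of Step 2 is now linear in $g_{c_1}$. If $w>y/(1+y)$, then $c_1$ is as large as possible and $z_1\ge\alpha_1$. If $w<y/(1+y)$, then $z_1=0$, and (b) of Lemma \ref{lem:cells} gives $z_2\ge\alpha_2+y\alpha_1$. The second event has probability
\[
\pi\le\pi_0\left(\frac{4y}{1+y}-1+\kappa\right)^+\le\pi_0(y+\kappa).
\]
Both this event and the event that buyer $2$ is favoured are lower intervals of $w$. Hence $L_1-W_2\le(\pi-y\min\{\pi,\pi_0\})\alpha_1$. This is at most $\kappa\pi_0\alpha_1$: use $1-y\le\kappa$ if $\pi\le\pi_0$, and the last display otherwise. By symmetry, (\ref{eq:cont}) is at least $\rho(\alpha_1+\alpha_2)$, and (\ref{eq:F}) completes the proof.
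\end{proof}

\begin{cor}\rm\label{cor:exact}
For two buyers on a closed interval of a quasilinear rich single-crossing domain,
\[
\lim_{N\to\infty}\ \inf_\mu\frac{\Rev_N(\mu)}{\Rev(\mu)}\ge\frac34 .
\]
On the linear domain the limit equals $(3H-1)/(4H-2)$. In particular, $3/4$ cannot be improved.
\end{cor}

\begin{proof}
Integrate Theorem \ref{thm:upper} against $\mu$ and choose the best $G$ in the support. Since $\Rev(\mu)\ge\lo$, the error is at most the fraction $4H/n$ of $\Rev(\mu)$. Theorem \ref{thm:lower}(i) gives the reverse inequality on the linear domain.
\end{proof}

\subsection{Limited correlation}

Let $\mathcal I(\mu)$ be the mutual information of the two types, that is, the relative entropy of $\mu$ with respect to the product $\mu_1\otimes\mu_2$ of its marginals, in natural units. The next result shows that under any fixed positive bound on $\mathcal I$, the range needed for a loss of $\epsilon$ is exponential in $1/\epsilon$.

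\begin{theorem}\rm\label{thm:info}
Consider the linear domain with $\Theta=[1,H]$, and fix $I>0$. For all large $N$,
\[
\frac{\lambda}{12}\cdot\frac{I}{\ln N}\ \le\ \sup_{\mathcal I(\mu)\le I}\,[\Rev(\mu)-\Rev_N(\mu)]\ \le\ 3H\cdot\frac{I}{\ln N}.
\]
\end{theorem}

\begin{proof}
We begin with the left inequality.

\step{1} Take $\delta=\lambda/12$ and split $[1,1+\delta[$ into $M=2N^2$ blocks. Let $\eta=I/(3\ln N)$. Let $\mu$ give weight $\eta/M$ to each $\nu_J$ and weight $1-\eta$ to the profile $(H,H)$. By (\ref{eq:local}) the loss is at least $\lambda\eta/2-3\delta\eta=\lambda\eta/4$. This prior is a mixture of $4M+1$ product measures, so $\mathcal I(\mu)$ is at most the entropy of the mixing weights. That entropy is at most $\eta\ln(4M)+o(1)=2I/3+o(1)$.

\step{2} For the right inequality it suffices to approximate deterministic mechanisms. This is known \citep{DFK}, and we recall the argument. Given $F$ and $u\in\,]0,1[$, let buyer $1$ win if $q_1>u$, and let buyer $2$ win if $q_2>1-u$. The winner pays the infimum of her winning reports. The average of these mechanisms over $u$ has the same probabilities as $F$ and leaves the lowest type no utility. By the payment formula of \citet{Myerson}, it collects at least as much as $F$.

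\step{3} Let $F$ be deterministic, let $\mathcal I(\mu)\le I$, and let $n$ be the integer part of $(N-1)/12$. Choose $\Gamma_0$ with at most $2n$ points, including $1$ and $H$, so that each open gap has length at most $H/n$ and $\mu_1$-measure at most $1/n$. Apply Lemma \ref{lem:cells} with $K=1$ and $k_i=q_i$. Let $G$ sell to $i$ when $m_i(\theta)=q_i(\lceil\theta_i\rceil,\theta_{-i})=1$, at the infimum of her winning reports. Its prices lie in $\Gamma$, so $|Rn(G)|\le12n+1\le N$.

Let $D=\{\theta\mid m_1=m_2=0\}$. Suppose $F$ sells to $i$ at a profile outside $D$. By (b), $m_i=1$, so $G$ also sells to $i$, and its price is lower by at most $H/n$. Thus
\[
E_\mu[F]-E_\mu[G]\le H\mu(D)+H/n .
\]
By (a), each section $\{\theta_1\mid\theta\in D\}$ is an interval, and by (c) it avoids $\Gamma_0$. Hence $(\mu_1\otimes\mu_2)(D)\le1/n$. The Donsker--Varadhan inequality states that $\int f\,d\mu\le\mathcal I(\mu)+\ln\int e^f\,d(\mu_1\otimes\mu_2)$ for bounded Borel $f$. With $f=\frac12(\ln n)\mathbf 1_D$ it gives $\mu(D)\le2(I+n^{-1/2})/\ln n$. The claim follows for large $N$.
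\end{proof}

\subsection{More buyers and non-quasilinear preferences}

Neither of the two restrictions in Theorem \ref{thm:upper} can be dropped. In each example below, one buyer has a negligible value but her report informs the seller.

\begin{theorem}\rm\label{thm:three}
For every $\epsilon>0$ there is a closed interval $\Theta$ of the linear domain with the following property. For every $N$, some prior $\mu$ for three buyers on $\Theta$ satisfies
\[
\Rev_N(\mu)\le\left(\frac{1+1/e}{2}+\epsilon\right)\Rev(\mu).
\]
\end{theorem}

\begin{proof}
Fix $n\ge2$ and $0<\delta<1/(n+1)$, and let $\Theta=[\delta,1/\delta]$. Put $\omega_1=(1+1/n)^{1-n}$ and $\omega_j=\frac1n\sum_{k<j}\omega_k$ for $2\le j\le n$. These numbers sum to $1$.

\step{1} We build $M$ copies of one configuration. In each copy buyer $3$ has a fixed type in $[\delta,2\delta]$, which identifies the copy. A copy also has numbers $x_1>\dots>x_n$ in $[1,1+\delta]$, and numbers $y_j<z_j$ in $[n/j,n/j+\delta]$ for $j=1,\dots,n$. The intervals $[x_n,x_1]$ of different copies are disjoint, and all intervals $[y_j,z_j]$ of all copies are disjoint from one another. For each $k=1,\dots,n$, the copy assigns to $(\theta_1,\theta_2)$ the masses
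\[
\frac{\omega_k}{n}\ \text{ at }(x_k,y_j)\text{ for each }j>k,\qquad\frac{k\omega_k}{n}\ \text{ at }(x_k,z_k),\qquad\frac{\delta k\omega_k}{n}\ \text{ at }(1/\delta,z_k).
\]
The prior is the normalized sum of the copies. Normalization does not affect the ratio.

Once buyer $3$ has named a copy, make the following offers and no others. Offer buyer $2$ the price $z_k$ if $\theta_1=x_k$. Offer buyer $1$ the price $x_{j-1}$ if $\theta_2=y_j$ with $j\ge2$, and the price $1/\delta$ if $\theta_2=z_j$. Both could accept only at some $(x_k,y_j)$ with $k<j$, but there $y_j<z_k$. So this is a mechanism. From each copy it earns at least $\sum_k\omega_k(\frac{n-k}n+1+\frac kn)=2$.

\step{2} Let $|Rn(G)|\le N$. In all but at most $N^2$ copies, $[x_n,x_1]$ contains no critical type of buyer $1$, and no $[y_j,z_j]$ contains one of buyer $2$. Fix such a copy and put $h_j=q_2(x_j,z_j)$. By Lemma \ref{lem:crit},
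\[
q_1(x_k,y_j)=q_1(x_j,y_j)\le1-q_2(x_j,y_j)=1-h_j .
\]
We use a standard fact. If, for fixed reports of the others, a buyer's types $\theta^1<\theta^2<\cdots$ get probabilities $q^1\le q^2\le\dots\le h$, then type $\theta^l$ pays at most $\sum_{m\le l}\theta^m(q^m-q^{m-1})$, where $q^0=0$. So she contributes at most $h$ times the revenue of the best posted price.

Up to errors $O(\delta)$, with constants depending only on $n$, the contributions for a given $k$ are as follows. Buyer $1$ pays at most $\frac{\omega_k}n\sum_{j>k}(1-h_j)$ at the points $(x_k,y_j)$, and at most $k\omega_k/n$ on the line $\theta_2=z_k$. On the line $\theta_1=x_k$, every posted price earns at most $\omega_k$ from buyer $2$, so she pays at most $\omega_kh_k$. All other contributions are $O(\delta)$. By the choice of the $\omega_j$, the copy yields at most
\[
\sum_k\omega_k\Big(1+h_k-\frac1n\sum_{j>k}h_j\Big)+O(\delta)=1+\omega_1h_1+O(\delta)\le1+\omega_1+O(\delta).
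\]
Each remaining copy yields at most $(1+\delta)/\delta$. Since $\omega_1\to1/e$, it suffices to take $n$ large, then $\delta$ small, and then, for the given $N$, $M$ large.
\end{proof}

\begin{theorem}\rm\label{thm:nonql}
For all $N$ and $0<\epsilon<1$ there are a closed interval of a rich single-crossing domain, in which no type would pay more than $1+1/\epsilon$ for the object, and a prior $\mu$ for two buyers on it, such that $\Rev(\mu)\ge2-\epsilon$ and $\Rev_N(\mu)\le1+\epsilon$.
\end{theorem}

\begin{proof}
Put $T=1/\epsilon$. Take an integer $M\ge2N/\epsilon$ and a number $\Lambda>12(M+1)T$. Let $g_s=s/(M+1)$.

\step{1} Let $\psi$ be continuous with $\psi(0)=0$ and slopes $1$, $\Lambda^2$, $\Lambda^4$ on $[0,1]$, $[1,T]$, $[T,\infty[$. Each positive step function $\phi$ on $[0,1]$ defines a CM preference with utility $\int_0^q\phi-\psi(t)$. For $s=1,\dots,M$, let
\[
\phi_s^0\equiv1/\Lambda,\qquad
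\phi_s^1(q)=\begin{cases}1/\Lambda,&q<g_s,\\ \Lambda,&q\ge g_s,\end{cases}\qquad
\phi_s^2(q)=\begin{cases}\Lambda^3,&q<g_{s+1},\\ \Lambda,&q\ge g_{s+1}.\end{cases}
\]
The list $\phi^0_1,\dots,\phi^0_M,\phi^1_M,\dots,\phi^1_1,\phi^2_1,\dots,\phi^2_M$ is pointwise nondecreasing. Multiply its terms by strictly increasing constants in $[1,2]$, and call the resulting preferences $R^0_s,R^1_s,R^2_s$. Join consecutive terms by segments. Continue this path by all smaller positive multiples of the first term and all larger multiples of the last.

For $q<q'$, the integral $\int_q^{q'}\phi$ increases strictly and continuously from $0$ to $\infty$ along the path. So for $t<t'$ it equals $\psi(t')-\psi(t)$ exactly once, and the path is a rich single-crossing domain. Let $\Theta=[R^0_1,R^2_M]$. No type in $\Theta$ would pay more than $T+2/\Lambda$.

\step{2} Draw $s$ uniformly. Buyer $2$ has type $R^0_s$. Buyer $1$ has type $R^2_s$ with probability $\epsilon$, and type $R^1_s$ otherwise. Consider the mechanism that always gives buyer $2$ the bundle $(0,0)$. If she reports $R^0_s$, buyer $1$ chooses among
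\[
(0,0),\qquad\left(1,\tfrac12(g_s+g_{s+1})\right),\qquad(T,1),
\]
with ties going to the dearer bundle. After any other report there is no trade. By the choice of $\Lambda$, type $R^1_s$ pays at least $1$ and type $R^2_s$ pays $T$. Thus $\Rev(\mu)\ge2-\epsilon$.

\step{3} Let $|Rn(G)|\le N$. Against $R^0_s$, let $R^1_s$ get $(t,q)$ and let $R^2_s$ pay $t'$. Individual rationality gives $\psi(t)\le2\Lambda$, so $t\le1+2/\Lambda$. It also gives $t'\le T+2/\Lambda$, and buyer $2$ pays at most $2/\Lambda$. The expected revenue given $s$ is therefore at most $2+4/\Lambda$.

For all but at most $N$ values of $s$ we have $q\notin\,]g_s,g_{s+1}[$. If $q\le g_s$, then $t\le\psi(t)\le2/\Lambda$. If $q\ge g_{s+1}$, then, as $R^2_s$ can imitate $R^1_s$, we have $\psi(t')\le\psi(t)+2\Lambda\le4\Lambda$, so $t'\le1+4/\Lambda$. In either case the expected revenue given $s$ is at most $1+6/\Lambda$. Hence $E_\mu[G]\le1+N/M+6/\Lambda\le1+\epsilon$.
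\end{proof}

\section{Concluding Remarks}\label{sec:con}

With one buyer, the size of the range can be fixed in advance at an arbitrarily small cost in revenue. With two correlated quasilinear buyers, the worst-case cost tends to exactly one quarter as the size grows. Theorems \ref{thm:three} and \ref{thm:nonql} give only upper bounds on the corresponding guarantees, and we do not know the exact constants for three or more buyers or for general CM preferences. The domain in Theorem \ref{thm:nonql} depends on $N$. Whether the limit in Corollary \ref{cor:exact} can fall below $3/4$ on one fixed non-quasilinear domain is also open.

\end{document}
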